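# Minimax Optimal Deep Distributional Reinforcement Learning with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast a policy can be learned with deep quantile networks when rewards have only a finite moment of order $p>1$. We modify the fitted non-crossing quantile iteration of Shen et al. (2025) by smoothing the check loss and giving smaller networks to extreme quantile levels. For $\beta$-smooth problems in dimension $d$, with $N$ transitions per iteration, the regret is of order $N^{-\min\{\beta/(2\beta+d),\,p/(p+2)\}}$ up to logarithms. When the scale and shape of the tails also vary with the state and action, a variant attains $N^{-\min\{\beta/(2\beta+d),\,(p-1)/p\}}$. The data may be collected adaptively, and the rewards need not have a density. We prove matching lower bounds for both rates. They also show that the exponent stated by Shen et al. needs correction, and that for $p<2$ smoothness of the mean reward alone does not permit these rates.

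## 1 Introduction

Distributional reinforcement learning (DRL) models the law of the return rather than its expectation (Bellemare et al., 2017). A widely used implementation fits several quantiles with a neural network and acts greedily with respect to their average (Dabney et al., 2018). Quantiles are insensitive to outliers, so this approach is expected to work well with heavy-tailed rewards, and experiments support that expectation (Rowland et al., 2023).

The closest guarantee for deep networks is the main theorem of Shen et al. (2025, Theorem 3), which concerns their non-crossing quantile (NQ) network. With $K$ quantiles, a finite action set $\mathcal A$, and $M$ iterations of $N$ transitions each, it states a regret bound of order

$$|\mathcal A|(\log N)^4N^{-2\beta/(4\beta+d)}+K^{-(p-1)/p}+\gamma^M. \tag{1}$$

This leaves the true rate open, for two reasons. First, their proof obtains the first term as a bound on the excess check loss. Their calibration lemma (their Lemma S1) converts excess loss into *squared* error, so the argument supports only $N^{-\beta/(4\beta+d)}$, with $K$ fixed. Theorem 5 below shows that no algorithm attains the exponent printed in (1), even for bounded rewards whose densities are bounded above and below.

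Second, their proof needs a calibration condition (their Assumption 6). Its standard form is $|F(Q^\tau+u)-\tau|\ge c|u|$ for $|u|\le C$, where $Q^\tau$ is the $\tau$th quantile of $F$. This forces $cC\le\min(\tau,1-\tau)$. The constants must therefore degenerate as $K$ grows, while the second term of (1) requires $K\to\infty$.

This paper resolves both difficulties. Write

$$r=\frac{\beta}{2\beta+d},\qquad \alpha_1=\min\Big\{r,\frac p{p+2}\Big\},\qquad \alpha_2=\min\Big\{r,\frac{p-1}p\Big\}.$$

We make three contributions.

(a) For a smoothed version of fitted NQ iteration, we replace (1) by
$$|\mathcal A|^{\alpha_1}(\log N)^{1+3\alpha_1}N^{-\alpha_1}+K^{-p/(p+1)}+\gamma^M,$$
with no calibration condition (Theorem 3). We always have $\alpha_1>\beta/(4\beta+d)$. If $\beta\le d$, then $\alpha_1=r$ for every $p>1$: heavy tails do not affect the exponent, and the algorithm need not know $p$.

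(b) When the tails change with the state and action, a variant attains $N^{-\alpha_2}$ up to logarithms (Theorem 4). For both theorems, we derive the smoothness of the Bellman targets from conditions on rewards and transitions.

(c) We prove that $\alpha_1$ and $\alpha_2$ are optimal. We also show that, for $p<2$, both are strictly better than what smoothness of the mean reward allows (Theorem 5). This quantifies the benefit of distributional information under heavy tails.

**Table 1.** A comparison of regret bounds with deep networks. Larger exponents are better.

| Paper | Rewards | Calibration-free | Exponent of $N$ | Exponent of $K$ |
|---|---|---|---|---|
| Fan et al. (2020) | bounded | ✓ | $r$ | not applicable |
| Shen et al. (2025) | $p$th moment | ✗ | $\beta/(4\beta+d)$ † | $(p-1)/p$ |
| Theorem 3 | $p$th moment, common tails | ✓ | $\alpha_1$, optimal | $p/(p+1)$ |
| Theorem 4 | $p$th moment, varying tails | ✓ | $\alpha_2$, optimal | $(p-1)/p$ |

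† The exponent supported by their proof, as explained above.

Section 2 reviews related work. Section 3 presents the network and its training, and Section 4 gives guarantees for a single regression. Section 5 applies them to DRL and states the lower bounds. Section 6 concludes. All proofs are in the appendix.

## 2 A Review of Quantile-Based and Heavy-Tailed Learning Methods

The analysis of fitted value iteration through concentration coefficients goes back to Munos (2007). Fan et al. (2020) treated deep networks with bounded rewards and independent data. More recently, Halgryn et al. (2026) allowed mixing data, and Haußmann et al. (2026) allowed adaptive batches with bounded rewards. We handle dependence by the same martingale and covering argument as the latter paper. For DRL, Cheng et al. (2026) and Cheng and Zhang (2026) studied the statistical efficiency of quantile methods, and Kuang et al. (2026) analyzed policy evaluation by deep quantile process regression from independent data. Zhu et al. (2023) studied offline learning with heavy-tailed rewards.

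In statistics, $N^{-r}$ is the classical regression rate (Stone, 1982). For $p\le2$, $N^{-(p-1)/p}$ is the rate for estimating a single mean (Bubeck et al., 2013; Devroye et al., 2016). Heavy-tailed nonparametric regression has been studied in location-scale models (Zhao and Yang, 2023) and under moment conditions (Ding et al., 2025; Li and Neykov, 2026). Kai et al. (2010) averaged local quantile estimates to estimate a regression function. Athey et al. (2023) used parametric restrictions on quantile treatment effects to gain precision under thick tails. Our common-tail model is a nonparametric relative of that idea.

Several of our tools are known. Convolution smoothing of the check loss was studied by Fernandes et al. (2021) and, for networks, by Luo et al. (2026). Sorting estimated quantiles is the rearrangement of Chernozhukov et al. (2010), and level-dependent bandwidths appear in Yu and Jones (1998). Our second algorithm uses a one-step backup (Achab et al., 2023), a compressive transformation of the targets (Pohlen et al., 2018), and a retransformation correction in the spirit of Duan (1983).

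What we add is smoothing at a *fixed* scale. It changes the quantiles but preserves the mean, and it supplies the curvature that is usually assumed. Combined with a suitable allocation of network size across levels, it yields the minimax exponents $\alpha_1$ and $\alpha_2$. To our knowledge, these results are new for $p<2$.

## 3 Methodology

In this section, we describe the regression problem solved in each iteration, the network, and the loss. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\beta,d,p$. We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

### 3.1 Background and problem formulation

Let $\mathcal X=[0,1]^d\times\mathcal A$. For $x\in\mathcal X$, let $Y_x$ have law $P_x$ and mean $\mu(x)$. We observe $(X_i,\nu_i)_{i=1}^N$, with $N\ge3$, adapted to a filtration $(\mathcal H_i)$. Each $\nu_i$ is a finitely supported probability measure on $\mathbb R$ satisfying

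$$\mathbb E[\nu_i\mid\mathcal H_{i-1},X_i]=P_{X_i}. \tag{2}$$

Ordinary regression corresponds to $\nu_i=\delta_{Y_i}$. The covariates may depend on the past in any way.

Fix an integer lag $\ell\ge1$, set $\mathcal H_i=\mathcal H_0$ for $i<0$, and define

$$\sigma=\frac1N\sum_{i=1}^N\operatorname{Law}(X_i\mid\mathcal H_{i-\ell}),\qquad n=\frac{N}{\ell\,|\mathcal A|\log^3N}. \tag{3}$$

We measure errors in the norm $\|\cdot\|_\sigma$ of $L^2(\sigma)$. For i.i.d. data, one takes $\ell=1$ and $\sigma$ is the covariate distribution.

For a function $u$ on a box, let $k_0=\lceil\beta\rceil-1$. The Hölder norm $\|u\|_\beta$ is the largest of the sup norms of its partial derivatives of order at most $k_0$ and the $(\beta-k_0)$-Hölder constants of those of order $k_0$. On $\mathcal X$, we take the maximum over actions.

Let $\xi$ be an independent logistic variable, with distribution function $\Lambda(u)=1/(1+e^{-u})$.

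**Definition 1.** A family $(Y_x)$ has *$(L,B)$-smooth quantiles* if, for every $\tau\in(0,1)$, its $\tau$th quantile has the form
$$b_\tau+g_\tau(x),\qquad b_\tau\in\mathbb R,\quad 0\le g_\tau\le L,\quad\|g_\tau\|_\beta\le B.$$
It is *$(L,B)$-regular* if $(Y_x+L\xi)$ has $(L,B)$-smooth quantiles.

The offsets $b_\tau$ are unrestricted, so atoms, gaps in the support and heavy tails are all allowed. The tails are common to all $x$ up to bounded shifts. Lemma 2 shows that smooth quantiles imply regularity. Throughout, we take $L\le B\le NL$.

### 3.2 Tapered Non-Crossing Quantile Networks

For $V\ge1$, let $\mathcal N_V$ be the class of ReLU networks in Lemma S1, with depth $O(\log2V)$ and width $O(V)$. Define

$$\mathcal F_V=\big\{(s,a)\mapsto b+\operatorname{clip}_{[0,L]}(B\phi_a(s)):\ b\in\mathbb R,\ \phi_a\in\mathcal N_V\big\}.$$

Let $\tau_k=k/(K+1)$ and $t_k=\min(\tau_k,1-\tau_k)$. Our network consists of $K$ parallel blocks $z_k\in\mathcal F_{V_k}$, followed by a layer that sorts their outputs. The widths $V_k$, specified in Section 4, shrink toward the extreme levels.

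Sorting takes the place of the mean-and-gaps output layer of Shen et al. (2025). It prevents crossing and can be implemented with ReLU units. Every quantity used below is symmetric in the $K$ outputs, so we analyze the unsorted blocks.

### 3.3 Training of the Networks

We smooth the check loss $\rho_\tau(u)=u(\tau-1\{u<0\})$ to

$$\rho^L_\tau(u)=\mathbb E\rho_\tau(u+L\xi)=\tau u+L\log(1+e^{-u/L}).$$

Minimizing the total loss of the blocks gives

$$\hat z_k\in\arg\min_{z\in\mathcal F_{V_k}}\sum_{i=1}^N\int\rho^L_{\tau_k}\big(y-z(X_i)\big)\,\nu_i(dy),\qquad k=1,\ldots,K. \tag{4}$$

A minimizer exists because $\mathcal N_V$ is compact and the loss is coercive in $b$. We take a measurable one.

## 4 Learning Guarantees

In this section, we bound the error at one level and then average over levels. Let $q_\tau(x)$ be the $\tau$th quantile of $Y_x+L\xi$. Fix any $x_0\in\mathcal X$ and write $\bar q(\tau)=q_\tau(x_0)$.

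**Lemma 1.** *There is a constant $C_0\ge1$ with the following property. Suppose $(Y_x)$ is $(L,B)$-regular. Let $\hat z$ solve (4) at level $\tau$ and width $V$, and put $t=\min(\tau,1-\tau)$. If $\eta:=C_0\sqrt{tV/n}\le t/2$, then with probability at least $1-N^{-3}$,*

$$\bar q(\tau-\eta)-2L\le\hat z(x)\le\bar q(\tau+\eta)+2L\quad\text{for all }x, \tag{5}$$

$$\|\hat z-q_\tau\|_\sigma\le C\big\{BV^{-\beta/d}+\bar q(\tau+\eta)-\bar q(\tau-\eta)\big\}. \tag{6}$$

The two parts of (6) are the bias and the stochastic error. The stochastic error is a spacing of the quantile function. A single spacing can be large, but a moment bound controls their average. This is why no calibration condition is needed.

Our sample size conditions are expressed through
$$\zeta=n^{-r/2}+\sqrt{K/n}+1/K,$$
which tends to zero with $n$ when, for example, $K=\lceil n/\log n\rceil$.

### 4.1 Non-asymptotic error bounds with common tails

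**Theorem 1.** *Suppose $(Y_x)$ is $(L,B)$-regular, $\sup_x\|Y_x\|_p\le\Gamma$, and $\zeta\le c$. Take*
$$V_k=\max\{1,(t_kn^{\alpha_1})^{d/\beta}\},\qquad\hat\mu=\frac1K\sum_{k=1}^K\hat z_k. \tag{7}$$
*Then, with probability at least $1-N^{-2}$,*

$$\inf_{b\in\mathbb R}\|\hat\mu-\mu-b\|_\sigma\le C(\Gamma+B)\big\{n^{-\alpha_1}\log n+K^{-p/(p+1)}\big\}, \tag{8}$$

$$\sup_x\Big(\frac1K\sum_k|\hat z_k(x)|^p\Big)^{1/p}\le(1+C\zeta)\Gamma+CL. \tag{9}$$

The error in (8) is measured up to an additive constant, which a greedy policy ignores. This allows the bound to be smaller than the rate $n^{-(p-1)/p}$ for a single mean. Inequality (9) keeps the moments bounded when the estimator is iterated.

### 4.2 Non-asymptotic error bounds with varying tails

If the scale of a heavy tail changes with $x$, the quantiles no longer differ by bounded amounts. We then transform the response. Given $\Gamma\ge\sup_x\|Y_x\|_p$, define

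$$\psi(y)=p\operatorname{arsinh}\Big(\frac y{4p\Gamma}\Big),\qquad\chi(z)=\frac{4p\Gamma\sinh(z/p)}{\mathbb E\cosh(\xi/p)}.$$

The denominator is finite because $p>1$. The addition formula for $\sinh$ and the symmetry of $\xi$ give

$$\mathbb E\chi(\psi(y)+\xi)=y. \tag{10}$$

We apply (4) with $L=1$ to the transformed responses $\psi(y)$, and take

$$V_k=(nt_k)^{d/(2\beta+d)},\qquad\hat\mu=\frac1K\sum_{k=1}^K\chi(\hat z_k). \tag{11}$$

**Theorem 2.** *Suppose $\sup_x\|Y_x\|_p\le\Gamma$, $(\psi(Y_x))$ is $(1,B)$-regular, and $\zeta\le c$. With probability at least $1-N^{-2}$, the estimator (11) satisfies*
$$\|\hat\mu-\mu\|_\sigma\le C\Gamma B\big\{n^{-\alpha_2}\log n+K^{-(p-1)/p}\big\}.$$

Here regularity is only a smoothness requirement. The proof shows that the moment bound alone keeps the $\tau$th quantile of $\psi(Y_x)+\xi$ within $1/2$ of $\Lambda^{-1}(\tau)$.

## 5 Applications to Reinforcement Learning

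Consider a Markov decision process (MDP) with states in $[0,1]^d$, actions in $\mathcal A$, discount factor $\gamma\in(0,1)$, and a fixed initial distribution. A pair $x=(s,a)$ produces a reward and a next state $(R,S')$. Let $J(\pi)$ be the expected discounted return of a policy $\pi$, and let $\pi^*$ be optimal. The regret of $\pi$ is $J(\pi^*)-J(\pi)$.

### 5.1 Tapered quantile networks for DRL

For $Z=(Z_1,\ldots,Z_K)$, let $\pi_Z$ be greedy for $K^{-1}\sum_kZ_k$. The distributional Bellman target $\mathcal TZ$ is the family of conditional laws of $R+\gamma Z_I(S',\pi_Z(S'))$ given $x$, where $I$ is independent and uniform on $\{1,\ldots,K\}$.

**Algorithm 1 (common tails).** Set $Z^{(0)}=0$. For $m=0,\ldots,M-1$:

1. Collect $N$ new transitions $(X_i,R_i,S_i')$.
2. Let $\nu_i$ give mass $1/K$ to each target $R_i+\gamma Z_j^{(m)}(S_i',\pi_{Z^{(m)}}(S_i'))$, $j=1,\ldots,K$.
3. Solve (4) with the widths (7), and let $Z^{(m+1)}$ be the sorted output.

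Return $\pi_M=\pi_{Z^{(M)}}$.

This is Algorithm 1 of Shen et al. (2025) with our network and loss. The second algorithm uses the moment bound $C_{p,R}$ of Assumption 1 below.

**Algorithm 2 (varying tails).** Set $Q^{(0)}=0$ and $\Gamma=C_{p,R}/(1-\gamma)$. For $m=0,\ldots,M-1$:

1. Collect $N$ new transitions $(X_i,R_i,S_i')$.
2. Compute $\hat\mu$ by (11) from the responses $R_i+\gamma\max_aQ^{(m)}(S_i',a)$.
3. Set $Q^{(m+1)}=\operatorname{clip}_{[-\Gamma,\Gamma]}\hat\mu$.

Return a policy $\pi_M$ that is greedy for $Q^{(M)}$.

### 5.2 Theoretical results

We require of the data only that, given the past and $X_i$, the pair $(R_i,S_i')$ follows the law of the MDP at $X_i$. In iteration $m$, let $\mathcal H_0$ contain all earlier iterations, and let $\sigma_m$ be the measure (3).

Let $\mathcal D_j$ be the set of laws of $(S_j,A_j)$ under all nonstationary policies started from the initial distribution. The concentration coefficient is

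$$c_M=(1-\gamma)^2\sum_{j\ge0}(j+1)\gamma^j\kappa(j),\qquad\kappa(j)=\max_{m<M}\sup_{\nu\in\mathcal D_j}\Big\|\frac{d\nu}{d\sigma_m}\Big\|_{\sigma_m}.$$

It may be random, and it is infinite if absolute continuity fails.

For independent episodes of length $\ell$, $\sigma_m$ is the usual marginal sampling law. For a single $\epsilon$-greedy trajectory, $\ell=2$ gives $c_M=O(\sqrt{|\mathcal A|/\epsilon})$ if the initial density is bounded and the transition densities are bounded above and below. In general, marginal laws cannot replace the conditional laws in (3). A uniformly drawn pair that is queried $N$ times has perfect marginal coverage but reveals only one point of $\mathcal X$.

**Assumption 1.** For some $p>1$, $\sup_x\mathbb E[|R|^p\mid x]\le C_{p,R}^p$.

**Assumption 2.** Almost surely, $\mathcal TZ^{(m)}$ is $(L,B)$-regular for every $m<M$.

**Assumption 3.** We have $\|\mathbb E[\varphi(R,S')\mid\cdot\,]\|_\beta\le B_1$ for every measurable $\varphi$ that is smooth in its first argument and satisfies $|\partial_y^j\varphi(y,s')|\le(1+|y|)^{p-j}$ for $0\le j\le\lceil\beta\rceil+1$.

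Assumption 1 is the moment condition of Shen et al. (2025). Their proof also uses that the quantiles of the Bellman targets lie in a fixed Hölder ball. By part (a) of the next lemma, Assumption 2 is weaker than that requirement. Assumption 3 is an alternative to Assumption 2.

**Lemma 2.** *(a) A family with $(L,B_0)$-smooth quantiles is $(L,B)$-regular, with $B$ depending only on $\beta,d,L,B_0$.*

*Suppose next that $R$ and $S'$ are independent given $x$, and that for every bounded measurable $u$,*
$$\|\mathbb E[u(S')\mid\cdot\,]\|_\beta\le B_P\|u\|_\infty. \tag{12}$$

*(b) If the reward has $((1-\gamma)L,B_0)$-smooth quantiles, then Assumption 2 holds, with $B$ depending only on $\beta,d,L,B_0,B_P$.*

*(c) Assumption 3 holds if $R=g_U(s,a)+\varsigma_U(s,a)e_U(a)$, where $U$ is uniform on $(0,1)$, the functions $g_u,\varsigma_u$ have uniformly bounded Hölder norms, $\inf_{u,x}\varsigma_u(x)>0$, and $\|e_U(a)\|_p<\infty$ for each $a$. It also holds for finite mixtures of such laws with Hölder weights.*

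Condition (12) holds when the transition density is uniformly Hölder in the current state. We can now state our main results.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\zeta\le c(1-\gamma)$. With probability at least $1-MN^{-2}$, Algorithm 1 satisfies*

$$J(\pi^*)-J(\pi_M)\le\frac{Cc_M}{(1-\gamma)^2}\Big(B+\frac{C_{p,R}+L}{1-\gamma}\Big)\big\{n^{-\alpha_1}\log n+K^{-p/(p+1)}\big\}+\frac{2\gamma^MC_{p,R}}{(1-\gamma)^2}.$$

**Theorem 4.** *Suppose Assumptions 1 and 3 hold and $\zeta\le c$. There is $B_*$, depending only on $\beta,d,p,\gamma,C_{p,R},B_1$, such that the following holds for $B_*\le B\le N$. With probability at least $1-MN^{-2}$, Algorithm 2 satisfies*

$$J(\pi^*)-J(\pi_M)\le\frac{Cc_MB\,C_{p,R}}{(1-\gamma)^3}\big\{n^{-\alpha_2}\log n+K^{-(p-1)/p}\big\}+\frac{2\gamma^MC_{p,R}}{(1-\gamma)^2}.$$

Take $K=\lceil n/\log n\rceil$ and $M=\lceil\log N/(1-\gamma)\rceil$, and let $T=MN$ be the total number of transitions. For bounded $c_M$ and fixed $\ell$, the two regrets are of order $T^{-\alpha_1}$ and $T^{-\alpha_2}$ up to logarithms. The same holds in expectation, since regret never exceeds $2C_{p,R}/(1-\gamma)$.

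### 5.3 Minimax optimality

Consider three classes of two-action MDPs satisfying Assumption 1:

- $\mathcal M_1$ consists of those satisfying the hypotheses of Lemma 2(b).
- $\mathcal M_2$ consists of those satisfying Assumption 3.
- $\mathcal M_3$ consists of those satisfying (12) and $\|\mathbb E[R\mid\cdot\,]\|_\beta\le B_0$.

Let $\alpha_3=\{p/(p-1)+d/\beta\}^{-1}$.

**Theorem 5.** *Suppose $C_{p,R},(1-\gamma)L,B_0,B_1,B_P$ are at least a sufficiently large constant $C$. Any algorithm that observes $T$ transitions at adaptively chosen pairs and returns a stationary policy $\hat\pi$ satisfies*
$$\sup_{\mathcal M_i}\mathbb E\big[J(\pi^*)-J(\hat\pi)\big]\ge\frac{c\,T^{-\alpha_i}}{1-\gamma},\qquad i=1,2,3.$$
*The bounds hold already for uniform initial and next states, where i.i.d. uniform sampling gives $c_M\le\sqrt2$. The bound $cT^{-r}/(1-\gamma)$ holds already for members of $\mathcal M_1$ whose rewards have a density on $[0,1]$ with values in $[2/3,2]$.*

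Thus Theorems 3 and 4 are minimax optimal in $T$ up to logarithms. Since $r<2\beta/(4\beta+d)$, the last statement rules out the exponent in (1).

For $p<2$ we have $\alpha_3<\alpha_2\le\alpha_1$. When only the mean is smooth, the costs of dimension and heavy tails compound. When the distribution is smooth, only the larger cost is paid. For instance, if $\beta\le d$ and $p\downarrow1$, then $\alpha_3\to0$ while $\alpha_1$ remains equal to $r$.

## 6 Conclusion

In this work, we show that deep quantile networks learn policies at the minimax rate from heavy-tailed, adaptively collected data, without any density condition. Two changes make this possible: smoothing at a fixed scale, and reducing the network size at extreme levels.

Our guarantees concern the policy and assume exact minimization in (4). Algorithm 1 learns a smoothed return distribution, and Algorithm 2 models only the one-step target. We have not optimized the dependence on $1-\gamma$. Whether the unmodified NQ iteration attains the same rates remains open.

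# Appendix

## A Proofs of Theorems and Lemmas

The identity $\Lambda'=\Lambda(1-\Lambda)$ gives two facts that we use repeatedly:

$$|\Lambda^{(j)}|\le C_j\Lambda'\quad(j\ge1),\qquad\Lambda'(u+v)\le e^{|v|}\Lambda'(u). \tag{13}$$

### A.1 Proof of Lemma 1

By rescaling, assume $L=1$.

**Step 1. Comparison of densities.** Let $F_x(u)=\mathbb E\Lambda(u-Y_x)$ and $f_x=F_x'$. Then $0<f_x\le\min(F_x,1-F_x)$, and (13) gives $f_x(u+v)\le e^{|v|}f_x(u)$.

By regularity, the quantiles at any $x$ and $x'$ differ by at most one. Hence $F_{x'}(u-1)\le F_x(u)\le F_{x'}(u+1)$, and

$$2e^{-1}f_x(u)\le F_x(u+1)-F_x(u-1)\le F_{x'}(u+2)-F_{x'}(u-2)\le4e^2f_{x'}(u). \tag{14}$$

With $\lambda=f_{x_0}(\bar q(\tau))\le t$, it follows that

$$c\lambda\le f_x(u)\le C\lambda\qquad\text{for all }x\text{ and }|u-\bar q(\tau)|\le3. \tag{15}$$

Put $W_i(u)=\int\Lambda(u-y)\nu_i(dy)\in[0,1]$, and let $\mathbb E_i$ denote expectation given $(\mathcal H_{i-1},X_i)$. By (2) and $W_i^2\le W_i$,

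$$\mathbb E_iW_i(u)=F_{X_i}(u),\qquad\mathbb E_i(W_i(u)-\tau)^2\le t+|F_{X_i}(u)-\tau|. \tag{16}$$

**Step 2. Covering.** Let $\mathcal F'=\{z\in\mathcal F_V:\|z-\bar q(\tau)\|_\infty\le3\}$. Approximate $g_\tau/B$ by Lemma S1 and use the intercept $b_\tau$. This gives $z^*\in\mathcal F'$ with $\|z^*-q_\tau\|_\infty\le CBV^{-\beta/d}$.

The condition $\eta\le t/2$ implies $V\le N$ and $\ell\le N$. Also $B\le N$, and the intercepts in $\mathcal F'$ lie in an interval of length 7. By Lemma S1, $\mathcal F'$ has a sup-norm $1/N$-net $\mathcal G\subset\mathcal F'$ that contains $z^*$ and satisfies $\log|\mathcal G|\le C|\mathcal A|V\log^3N$.

Choose $H=C_1|\mathcal A|V\log^3N$ with $C_1$ so large that $2\ell(|\mathcal G|+2)e^{-H}\le N^{-3}$. Then $\ell H/N=C_1V/n$. We apply Lemma S2 to $|\mathcal G|+2$ sequences below, and work on the event where all its conclusions hold.

**Step 3. Localization.** Let $D_i=W_i(q_{\tau+\eta}(X_i))-\tau$. By (16), its conditional mean is $\eta$ and its conditional second moment is at most $2t$. Lemma S2 with $b=2t/\eta$ gives
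$$\sum_iD_i\ge N\eta/2-4t\ell H/\eta>0,$$
provided $C_0^2>8C_1$.

Optimality of the intercept in (4) gives $\sum_i\{W_i(\hat z(X_i))-\tau\}=0$. Since each $W_i$ is increasing, $\hat z(X_i)<q_{\tau+\eta}(X_i)$ for some $i$. Both $\hat z$ and $q_{\tau+\eta}$ oscillate by at most one, which proves the upper bound in (5). The lower bound follows in the same way from $D_i=\tau-W_i(q_{\tau-\eta}(X_i))$.

**Step 4. The error bound.** Let $\Delta=\bar q(\tau+\eta)-\bar q(\tau-\eta)$. If $\Delta\ge1$, then (5) gives $\|\hat z-q_\tau\|_\infty\le\Delta+3\le4\Delta$, and (6) holds.

Suppose $\Delta<1$. Then $\hat z\in\mathcal F'$. Integrating (15) between the two quantiles gives $\eta\le C\lambda\Delta$. For $z\in\mathcal G$, the excess loss of $z$ over $q_\tau$ at observation $i$ is

$$D_i(z)=\int_{q_\tau(X_i)}^{z(X_i)}\{W_i(u)-\tau\}\,du,\qquad|D_i(z)|\le4.$$

By (15), (16) and the Cauchy–Schwarz inequality,

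$$c\lambda(z-q_\tau)^2(X_i)\le\mathbb E_iD_i(z)\le C\lambda(z-q_\tau)^2(X_i),\qquad\mathbb E_iD_i(z)^2\le Ct(z-q_\tau)^2(X_i).$$

After conditioning on $\mathcal H_{i-\ell}$, Lemma S2 applies with $b=Ct/\lambda$. The sum of the conditional means lies between constant multiples of $N\lambda\|z-q_\tau\|_\sigma^2$.

Choose $z'\in\mathcal G$ within $1/N$ of $\hat z$. The loss is 1-Lipschitz, so $\sum_iD_i(z')\le\sum_iD_i(z^*)+1$. Applying Lemma S2 to both sides yields

$$\lambda\|z'-q_\tau\|_\sigma^2\le C\lambda\|z^*-q_\tau\|_\sigma^2+\frac{CtV}{\lambda n}.$$

Since $1/N\le\eta/t\le\eta/\lambda$, we obtain $\|\hat z-q_\tau\|_\sigma\le C(BV^{-\beta/d}+\eta/\lambda)$. Together with $\eta/\lambda\le C\Delta$, this proves (6). ∎

### A.2 Proof of Theorem 1

Put $\varepsilon=n^{-\alpha_1}$, $V(t)=\max\{1,(t/\varepsilon)^{d/\beta}\}$, $\eta(t)=C_0\sqrt{tV(t)/n}$, and $\eta_k=\eta(t_k)$. With $\Gamma'=\Gamma+L\|\xi\|_p$, Markov's inequality gives

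$$|q_\tau(x)|\le\Gamma'\min(\tau,1-\tau)^{-1/p}. \tag{17}$$

**Step 1. The choice of widths.** On $[\varepsilon,1]$, both $\eta(t)/t$ and $t^{-1/p}\eta(t)$ are multiples of powers of $t$, so they are largest at an endpoint. Since $\alpha_1\le r$, we have $\varepsilon^{-d/(2\beta)}n^{-1/2}\le n^{-r}\le\varepsilon$. Since $\alpha_1\le p/(p+2)$, we have $\varepsilon^{1/2-1/p}n^{-1/2}\le\varepsilon$. Finally, $(n\varepsilon)^{-1/2}\le n^{-1/4}$. Therefore

$$t^{-1/p}\eta(t)\le C_0\varepsilon,\qquad\eta(t)/t\le C_0n^{-r/2}\qquad(\varepsilon\le t\le1). \tag{18}$$

For $t_k<\varepsilon$, we have $\eta_k/t_k\le C_0\sqrt{2K/n}$. Hence $\eta_k\le\theta t_k$ for all $k$, where $\theta=2C_0\zeta\le1/2$. As $K\le N$, Lemma 1 holds at all levels with probability at least $1-N^{-2}$.

**Step 2. Summation over levels.** Write $\|u\|_\circ=\inf_b\|u-b\|_\sigma$ and $\Delta_k=\bar q(\tau_k+\eta_k)-\bar q(\tau_k-\eta_k)$. For $t\in\{1/2,1/4,\ldots\}$, let $\mathcal K_t=\{k:t/2<t_k\le t\}$. This set has at most $4tK$ elements.

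By (17), the intervals $[\bar q(\tau_k-\eta_k),\bar q(\tau_k+\eta_k)]$, $k\in\mathcal K_t$, all lie within $\Gamma'(t/4)^{-1/p}$ of zero. A point $u$ belongs to the $k$th interval only if $|\tau_k-F_{x_0}(u)|\le\eta(t)$, where $F_{x_0}=\bar q^{-1}$. This happens for at most $2(K+1)\eta(t)+1$ indices. Integrating over $u$ gives

$$\frac1K\sum_{k\in\mathcal K_t}\Delta_k\le C\Gamma't^{-1/p}\{\eta(t)+1/K\}.$$

Also $V_k^{-\beta/d}\le\varepsilon/t_k$, and $\|\hat z_k-q_{\tau_k}\|_\circ\le L$ always holds. By (6),

$$\frac1K\sum_{k\in\mathcal K_t}\|\hat z_k-q_{\tau_k}\|_\circ\le C\min\Big\{Lt,\ B\varepsilon+\Gamma't^{-1/p}\eta(t)+\frac{\Gamma't^{-1/p}}K\Big\}.$$

Let $t_*=\max\{\varepsilon,K^{-p/(p+1)}\}$. For $t<t_*$, the first bound sums to at most $CLt_*$. For the $O(\log n)$ values $t\ge t_*$, use the second bound, (18), and $\sum_{t\ge t_*}t^{-1/p}\le CK^{1/(p+1)}$. Thus $\|\hat\mu-K^{-1}\sum_kq_{\tau_k}\|_\circ$ is bounded by the right side of (8).

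**Step 3. Discretization.** We have $\tau_k\in[(k-1)/K,k/K]$. Hence, for nondecreasing $h$ and any integer $1\le j\le K/2$,

$$\Big|\int_{j/K}^{1-j/K}h-\frac1K\sum_{k=j+1}^{K-j}h(\tau_k)\Big|\le\frac{h(1-j/K)-h(j/K)}K. \tag{19}$$

Since $\mathbb E\xi=0$, we have $\mu(x)=\int_0^1q_\tau(x)\,d\tau$. Apply (19) to $h(\tau)=q_\tau(x)$ with $j=\lceil K^{1/(p+1)}\rceil$, which is at most $K/2$ because $1/K\le c$. By (17), the error is at most $2\Gamma'K^{-p/(p+1)}$.

By regularity, the error from the other $2j$ cells is a constant plus a function bounded by $2jL/K$. This proves (8).

**Step 4. Moments.** By (5) and $\eta_k\le\theta t_k$,

$$|\hat z_k(x)|\le2L+\max\big\{\bar q\big(1-(1-\theta)(1-\tau_k)\big)_+,\ \bar q\big((1-\theta)\tau_k\big)_-\big\}.$$

The functions $u\mapsto\bar q(1-u)_+^p$ and $u\mapsto\bar q(u)_-^p$ are nonincreasing, so their right Riemann sums are at most their integrals. The average of the $p$th powers of the maxima above is therefore at most

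$$\frac{K+1}{K(1-\theta)}\int_0^1|\bar q|^p\le(1+C\zeta)\Gamma'^p.$$

Minkowski's inequality gives (9). ∎

### A.3 Proof of Theorem 2

Here $F_x$, $f_x$ and $q_\tau$ refer to $\psi(Y_x)+\xi$. Since $e^{|\operatorname{arsinh}u|}\le1+2|u|$,
$$\mathbb Ee^{|\psi(Y_x)|}\le(1+1/(2p))^p\le e^{1/2}.$$
Apply Jensen's inequality to the concave function $w/(1+w)$, once for $F_x$ and once for $1-F_x$. This gives $\Lambda(u-1/2)\le F_x(u)\le\Lambda(u+1/2)$. The argument in (14) then compares $f_x$ with $\Lambda'$ in both directions. With $t=\min(\tau,1-\tau)$, we obtain

$$|q_\tau(x)-\Lambda^{-1}(\tau)|\le\tfrac12,\qquad ct\le f_x(\Lambda^{-1}(\tau)+v)\le Ct\quad(|v|\le2). \tag{20}$$

Only the moment bound has been used so far.

The widths (11) give $\eta_k/t_k=C_0(nt_k)^{-r}\le C_0(2K/n)^r\le1/2$. Thus Lemma 1 holds at all levels with probability at least $1-N^{-2}$. By (20), $\bar q'(\tau)\le C/t$, so (6) gives
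$$\|\hat z_k-q_{\tau_k}\|_\sigma\le CB(nt_k)^{-r}.$$

By (5) and (20), both $|\hat z_k|$ and $|q_{\tau_k}|$ are at most $\log(1/t_k)+C$. On that range, $|\chi'|\le C\Gamma t_k^{-1/p}$. Therefore

$$\frac1K\sum_k\|\chi(\hat z_k)-\chi(q_{\tau_k})\|_\sigma\le C\Gamma B\sum_k\frac{t_k^{1-1/p}(nt_k)^{-r}}{Kt_k}\le C\Gamma B\,n^{-\alpha_2}\log n.$$

The last step uses $\sum_k(Kt_k)^{-1}\le C\log n$. It also uses that the numerator, a multiple of a power of $t_k\in[1/n,1]$, is largest at an endpoint.

By (10), $\mu(x)=\int_0^1\chi(q_\tau(x))\,d\tau$. The integrand is increasing in $\tau$, and (20) bounds it in absolute value by $C\Gamma t^{-1/p}$. Use (19) with $j=1$, and bound the two outer cells directly. The discretization error is at most $C\Gamma K^{-(p-1)/p}$. ∎

### A.4 Proof of Lemma 2

**Parts (a) and (b).** Rescale so that $L=1$. In both cases the variable of interest has the law of
$$b_U+g_U(x)+h_U(S'),$$
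where $U$ is an independent index whose law does not depend on $x$. Here $g_u,h_u\ge0$, $g_u+h_u\le1$, and the norms $\|g_u\|_\beta$ are uniformly bounded.

In (a), this is the quantile representation with $h_u=0$. We take $b_u$ to be the infimum of the $u$th quantile over $x$, which is measurable in $u$. In (b), $U$ consists of the level of the reward quantile and the index $I$ of an unsorted block. We add $\gamma$ times the intercept of that block to $b_U$. The function $h_U$ is $\gamma$ times its clipped part, evaluated at $(s',\pi_Z(s'))$. We use only that $h_U$ is measurable with values in $[0,\gamma]$.

Fix $\tau$ and $a$. Define $z_0$ by $\mathbb E\Lambda(z_0-b_U)=\tau$, and let $\lambda=\mathbb E\Lambda'(z_0-b_U)$. For $|w|\le3$, put

$$G_u(s,w)=\mathbb E\big[\Lambda(z_0-b_u+w-h_u(S'))-\Lambda(z_0-b_u)\mid s,a\big].$$

By (13), the integrand is a smooth function of $w$ with values in the bounded functions of $s'$. Its derivative of order $j\ge0$ is bounded by $C_j\Lambda'(z_0-b_u)$. By (12), the same holds for $w\mapsto G_u(\cdot,w)$ in the Hölder norm, up to the factor $B_P$. In case (a), $G_u$ does not depend on $s$, so (12) is not needed.

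Let $F_{(s,a)}$ be the smoothed distribution function, and define for $|v|\le2$
$$\Psi(s,v)=F_{(s,a)}(z_0+v)-\tau=\mathbb E\,G_U\big(s,v-g_U(s,a)\big).$$
By Lemma S3(i) and dominated convergence, $\|\Psi\|_\beta\le C'\lambda$, where $C'$ depends only on the stated parameters. Moreover, $\partial_v\Psi\ge e^{-3}\lambda$ by (13), and $\Psi(s,0)\le0\le\Psi(s,1)$.

The root $q_\tau(s,a)-z_0$ thus lies in $[0,1]$. Lemma S3(ii) bounds its Hölder norm uniformly in $\tau$, $a$ and $Z$.

**Part (c).** Fix $a$ and a test function $\varphi$ as in Assumption 3. Let
$$G_u(s,w_1,w_2)=\mathbb E[\varphi(w_1+w_2e_u(a),S')\mid s,a].$$
Here $(w_1,w_2)$ ranges over a compact box that contains all values of $(g_u,\varsigma_u)$ and on which $w_2>0$.

On this box, $1+|w_1+w_2e_u(a)|$ is comparable to $1+|e_u(a)|$. Hence all $w$-derivatives of the integrand of order at most $\lceil\beta\rceil+1$ are bounded by a constant times $(1+|e_u(a)|)^p$. Apply (12) and Lemma S3(i), then integrate over $u$. The claim for mixtures follows because products of Hölder functions are Hölder. ∎

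### A.5 Proof of Theorem 3

Let $Q^{(m)}=K^{-1}\sum_kZ_k^{(m)}$, and write
$$\bar{\mathcal T}Q(x)=\mathbb E[R+\gamma\max_aQ(S',a)\mid x],\qquad\Gamma_m=\sup_x\Big(\frac1K\sum_k|Z_k^{(m)}(x)|^p\Big)^{1/p}.$$

Condition on the history before iteration $m$. The targets satisfy (2) for the family $\mathcal TZ^{(m)}$. This family has mean $\bar{\mathcal T}Q^{(m)}$ and $L^p$ norm at most $C_{p,R}+\gamma\Gamma_m$. The estimator (7) does not depend on this moment bound. Thus the conclusions of Theorem 1 hold in all iterations with probability at least $1-MN^{-2}$.

Choose $c$ so that $C\zeta\le(1-\gamma)/2$ in (9). Then
$$\Gamma_{m+1}\le\frac{1+\gamma}2\Gamma_m+C(C_{p,R}+L).$$
Since $\Gamma_0=0$, we get $\Gamma_m\le C(C_{p,R}+L)/(1-\gamma)$ for all $m$. Insert this into (8) and apply Lemma S4. ∎

### A.6 Proof of Theorem 4

Condition on the history before iteration $m$, and let $h(s')=\gamma\max_aQ^{(m)}(s',a)$. The response $Y=R+h(S')$ has $L^p$ norm at most $C_{p,R}+\gamma\Gamma=\Gamma$. Hence (20) holds.

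To verify regularity, fix $\tau$ and define, for $|v|\le2$,

$$\varphi_v(y,s')=\frac{\Lambda\big(\Lambda^{-1}(\tau)+v-\psi(y+h(s'))\big)-\tau}{\tau(1-\tau)}.$$

In this verification, constants may also depend on $\Gamma$ and $B_1$. We have $\Lambda'(\Lambda^{-1}(\tau))=\tau(1-\tau)$ and $e^{|\psi(y)|}\le C(1+|y|)^p$. Also $|\psi^{(j)}(y)|\le C_j(1+|y|)^{-j}$ for $j\ge1$. By (13) and the chain rule,
$$|\partial_v^i\partial_y^j\varphi_v(y,s')|\le C_{ij}(1+|y|)^{p-j}\qquad(i,j\ge0),$$
uniformly in $\tau$ and $h$.

By Taylor's theorem and Assumption 3, $v\mapsto\Psi(\cdot,v):=\mathbb E[\varphi_v(R,S')\mid\cdot\,]$ is a smooth map into the Hölder space, with uniformly bounded derivatives of each order. Lemma S3(i) bounds the joint Hölder norm of $\Psi$. By (20), $\partial_v\Psi\ge c$, and the root $q_\tau(x)-\Lambda^{-1}(\tau)$ lies in $[-1/2,1/2]$. Lemma S3(ii) now shows that $\psi(Y)$ is $(1,B_*)$-regular.

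Theorem 2 therefore bounds $\|\hat\mu-\bar{\mathcal T}Q^{(m)}\|_{\sigma_m}$. Clipping does not increase this error, because $|\bar{\mathcal T}Q^{(m)}|\le\Gamma$. A union bound over $m$ and Lemma S4 complete the proof. ∎

### A.7 Proof of Theorem 5

We use Assouad's method. Constructions 1, 3 and 4 adapt standard bump and rare-event examples.

Let $\mathcal A=\{0,1\}$, and let initial and next states be uniform and independent of everything else. Partition $[0,1]^d$ into $h^{-d}$ cubes of side $h$, and attach a sign $\omega_j$ to cube $j$. Let $\phi_j$ be a rescaled copy, supported inside cube $j$, of a fixed nonzero smooth bump with values in $[0,1]$.

In each construction, the mean reward of action 1 minus that of action 0 equals $\omega_jD(s)$ on cube $j$. Here $D\ge0$ has the same integral over every cube. The regret equals $(1-\gamma)^{-1}\int D(s)\hat\pi(\text{worse action}\mid s)\,ds$.

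Pair each sign vector $\omega$ with the vector obtained by flipping $\omega_j$. The expected regret, averaged over $\omega$, is then at least

$$\frac{1-\overline{\mathrm{TV}}}{2(1-\gamma)}\int D, \tag{21}$$

where $\overline{\mathrm{TV}}$ is the total variation distance between the paired laws of the data, averaged over $\omega$ and $j$. The expected number of samples in cube $j$, averaged in the same way, is $Th^d$. We show that $\overline{\mathrm{TV}}\le1/2$ in each construction. Below, $I_t$ is a Bernoulli variable with mean $t$.

**Construction 1: the rate $T^{-r}$.** Take $1/h=\lceil T^{1/(2\beta+d)}\rceil$ and $\delta=h^\beta/10$. On cube $j$, let the reward have quantile function
$$u+a\,\omega_j\delta\phi_j(s)\,u(1-u),\qquad0<u<1.$$
These MDPs belong to $\mathcal M_1$, and to $\mathcal M_2$ by Lemma 2(c). The reward density on $[0,1]$ is within $2\delta$ of one, so it lies in $[2/3,2]$.

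Bounding Kullback–Leibler divergence by $\chi^2$ divergence, a sample in cube $j$ contributes at most $\frac32(4\delta)^2=24\delta^2$. By the chain rule, the average divergence is at most $24\delta^2Th^d<1/2$. Pinsker's and Jensen's inequalities give $\overline{\mathrm{TV}}\le1/2$. Finally, $\int D\ge c\delta\ge cT^{-r}$.

**Construction 2: the rate $T^{-p/(p+2)}$ in $\mathcal M_1$.** Take $h=1$ and $t=(4T)^{-p/(p+2)}$. With $G$ an independent standard normal variable, let
$$R=I_t\,(t^{-1/p}G+a\omega).$$
Then $\|R\|_p\le\|G\|_p+1$. The rewards of the two actions can be coupled to differ by at most one, so their quantiles differ by at most one. They do not depend on $s$. Hence both MDPs belong to $\mathcal M_1$.

Revealing $I_t$ can only increase the divergence, so each sample contributes at most $2t^{1+2/p}$. The total is at most $1/2$, which gives $\overline{\mathrm{TV}}\le1/2$. Here $D=t$.

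**Construction 3: the rate $T^{-(p-1)/p}$ in $\mathcal M_2$.** Take $h=1$, $t=1/(2T)$, and $R=a\omega I_tt^{-1/p}$. Then $\|R\|_p\le1$, and Lemma 2(c) applies. The two experiments can be coupled to agree unless some $I_t$ equals one, so $\overline{\mathrm{TV}}\le Tt=1/2$. Here $D=t^{1-1/p}$.

**Construction 4: the rate $T^{-\alpha_3}$ in $\mathcal M_3$.** Take $1/h=\lceil(2T)^{\alpha_3/\beta}\rceil$ and $t=h^{\beta p/(p-1)}$. On cube $j$, let
$$R=a\,\omega_jI_t\,t^{-1/p}\phi_j(s).$$
Then $\|R\|_p\le1$, and the mean $a\omega_jh^\beta\phi_j(s)$ has bounded Hölder norm. The paired experiments agree until $I_t=1$ occurs in cube $j$. Thus $\overline{\mathrm{TV}}\le tTh^d\le1/2$, and $\int D\ge ch^\beta$.

Substituting these constructions into (21) proves the lower bounds. Under i.i.d. uniform sampling, every $\nu\in\mathcal D_j$ has density at most 2 with respect to $\sigma_m$, so $c_M\le\sqrt2$. ∎

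## B Supporting Lemmas

**Lemma S1** (Schmidt-Hieber, 2020, Theorem 5 and Lemma 5). *For $V\ge1$, one can choose a depth $O(\log2V)$, a width $O(V)$, and a sparsity level $O(V\log2V)$ with the following property. Let $\mathcal N_V$ be the class of ReLU networks on $[0,1]^d$ with this architecture, at most this many nonzero parameters, and all parameters in $[-1,1]$. Then every $g$ with $\|g\|_\beta\le1$ is within $CV^{-\beta/d}$ of $\mathcal N_V$ in sup norm. For $0<u\le1$, the logarithm of the sup-norm $u$-covering number of $\mathcal N_V$ is at most $CV\log^2(2V)\log(2V/u)$.*

This is the cited theorem with its parameters $N$ and $m$ taken to be of order $V$ and $\log2V$.

The next lemma is a standard variant of the inequality of Freedman (1975).

**Lemma S2.** *Let $D_i$ be $\mathcal H_i$-measurable, and put $\bar D_i=\mathbb E[D_i\mid\mathcal H_{i-\ell}]$. Suppose $|D_i|\le b$ and $\mathbb E[D_i^2\mid\mathcal H_{i-\ell}]\le b\bar D_i$. Then, with probability at least $1-2\ell e^{-H}$,*
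$$\Big|\sum_i(D_i-\bar D_i)\Big|\le\frac12\sum_i\bar D_i+2b\ell H.$$

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\Big[\exp\Big\{\frac{\pm(D_i-\bar D_i)-\bar D_i/2}{2b}\Big\}\,\Big|\,\mathcal H_{i-\ell}\Big]\le1.$$
Multiply these factors along each residue class modulo $\ell$ and apply Markov's inequality. Then take a union bound over the $\ell$ classes and both signs, and add the resulting inequalities. ∎

**Lemma S3.** *Let $\Omega=[0,1]^d\times[-2,2]$ and $\lambda>0$. Below, $C'$ depends only on $\beta$, $d$ and $C_1$.*

*(i) Let $W$ be a box in $\mathbb R$ or $\mathbb R^2$. Suppose $w\mapsto G(\cdot,w)$ is $\lceil\beta\rceil$ times continuously differentiable from $W$ into the Hölder space, and its derivatives of orders $0,\ldots,\lceil\beta\rceil$ have norm at most $\lambda$. If $w:\Omega\to W$ has Hölder norm at most $C_1$, then $G(s,w(s,v))$ has Hölder norm at most $C'\lambda$ on $\Omega$.*

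*(ii) Suppose $\|\Psi\|_\beta\le C_1\lambda$ and $\partial_v\Psi\ge\lambda$ on $\Omega$. If $\Psi(s,v(s))=0$ and $|v(s)|\le1$ for all $s$, then $\|v\|_\beta\le C'$.*

*Proof.* Normalize $\lambda=1$, and let $k_0=\lceil\beta\rceil-1$.

For (i), each mixed partial derivative of $G$ of total order at most $k_0$ is bounded, $(\beta-k_0)$-Hölder in $s$, and Lipschitz in $w$. By the chain rule, each derivative of the composition of order at most $k_0$ is a finite sum of such derivatives, evaluated at $(s,w(s,v))$, times products of derivatives of $w$ of order at most $k_0$. Every factor is bounded and $(\beta-k_0)$-Hölder, which proves the claim.

For (ii) with $\beta\le1$,
$$|v(s)-v(s')|\le|\Psi(s,v(s'))-\Psi(s',v(s'))|\le C_1\|s-s'\|^\beta.$$
For $\beta>1$, the implicit function theorem gives $\nabla v=-(\nabla_s\Psi/\partial_v\Psi)(s,v(s))$, so $v$ is Lipschitz. Differentiating repeatedly, each derivative of $v$ of order $1,\ldots,k_0$ is a fixed polynomial in $1/\partial_v\Psi$ and the derivatives of $\Psi$ of order at most $k_0$, evaluated at $(s,v(s))$. These functions are bounded and $(\beta-k_0)$-Hölder. ∎

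The last lemma is the usual error propagation argument (Munos, 2007), with constant shifts removed.

**Lemma S4** (Error propagation). *Suppose Assumption 1 holds. Let $Q^{(0)}=0,Q^{(1)},\ldots,Q^{(M)}$ be bounded and measurable, with $\inf_b\|Q^{(m+1)}-\bar{\mathcal T}Q^{(m)}-b\|_{\sigma_m}\le\varepsilon$ for all $m<M$. If $\pi_M$ is greedy for $Q^{(M)}$, then*
$$J(\pi^*)-J(\pi_M)\le\frac{2c_M\varepsilon+2\gamma^MC_{p,R}}{(1-\gamma)^2}.$$

*Proof.* Write $Q^{(m+1)}=\bar{\mathcal T}Q^{(m)}+b_m+e_m$ with $\|e_m\|_{\sigma_m}\le\varepsilon$. Put $a_0=0$, $a_{m+1}=\gamma a_m+b_m$, and $\tilde Q^{(m)}=Q^{(m)}-a_m$. Then $\tilde Q^{(m+1)}=\bar{\mathcal T}\tilde Q^{(m)}+e_m$, and $\pi_M$ is greedy for $\tilde Q^{(M)}$.

Let $Q^*$ be the optimal action-value function, and put $E_m(j)=\sup_{\nu\in\mathcal D_j}\int|\tilde Q^{(m)}-Q^*|\,d\nu$. Pointwise,
$$|\tilde Q^{(m+1)}-Q^*|(x)\le|e_m(x)|+\gamma\,\mathbb E\big[\max_a|\tilde Q^{(m)}-Q^*|(S',a)\mid x\big].$$
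The maximizing action defines a policy. The Cauchy–Schwarz inequality therefore gives $E_{m+1}(j)\le\kappa(j)\varepsilon+\gamma E_m(j+1)$. Since $E_0(j)\le C_{p,R}/(1-\gamma)$,
$$E_M(j)\le\varepsilon\sum_{i\ge0}\gamma^i\kappa(i+j)+\frac{\gamma^MC_{p,R}}{1-\gamma}.$$

Finally, telescoping the optimal value along a trajectory of $\pi_M$ and using greediness gives
$$J(\pi^*)-J(\pi_M)=\sum_{j\ge0}\gamma^j\,\mathbb E^{\pi_M}\big[Q^*(S_j,\pi^*(S_j))-Q^*(S_j,\pi_M(S_j))\big]\le2\sum_{j\ge0}\gamma^jE_M(j).$$
The result follows from the definition of $c_M$. ∎
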